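# What Staircase Curves Can Gain in Total Flow Analysis, and How One Fault Can Cancel the Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** With leaky-bucket arrival curves, all versions of Total Flow Analysis (TFA) compute the same bounds. When flows have a minimum packet spacing, or period, staircase curves give smaller ones. We quantify this gain in FIFO networks with at most $h$ hops and with periods within a factor $\Lambda$ of each other. We use the basic TFA equations: delay bounds serve as jitter bounds, and line shaping enters as a minimum, for input lines at least as fast as the service rate. Whatever the network size, the leaky-bucket bound is at most $(h-1)(1+\sqrt\Lambda)$ times the staircase bound, plus the largest period. For $h\ge3$, this factor is optimal if $1<\Lambda\le(h-1)^2$, and is within $(h-1)/(h-2)$ of optimal for larger $\Lambda$. The matching examples are multicast rings in which the gain is also fragile: after one switch pauses once, real delays exceed the staircase bounds by such a factor infinitely often. Leaky-bucket bounds, in contrast, are always recovered in the limit.

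**Index Terms.** Network calculus, Total Flow Analysis, periodic flows, cyclic dependencies, transient faults, lower bounds.

## 1 Introduction

Total Flow Analysis (TFA) bounds the delays in a network of FIFO queues. It derives a delay bound at every node from the burstiness of the flows, and the burstiness from the delay bounds upstream. With cyclic dependencies, this is a fixpoint problem [2]. Plassart and Le Boudec [1] show that, for leaky-bucket sources, neither the cuts nor the order of the updates affects the result. The reason is concavity: it makes the least fixpoint, which the algorithms compute, equal to the largest one, which the time-stopping method validates. See also Bouillard [4], [5].

One way to improve the bounds is to give up concavity. A flow that sends at most one packet per period has a staircase arrival curve. Tabatabaee, Boyer, Le Boudec and Migge [3] make TFA with such curves practical, including with cyclic dependencies, and report significant gains on numerical examples. Similar iterations are used in holistic schedulability analysis [6], and Jonsson et al. [7] give conditions under which they are safe in cyclic systems.

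This raises two questions. How large can the gain be, given that it is fed back into the burstiness at every hop? And since the fixpoint need no longer be unique, does a network return to the improved bounds after a transient fault?

We show that the gain is limited by the hop count and the spread of the periods, and that one fault can cancel it permanently. Let $h$ bound the number of hops, and let $\Lambda$ be the ratio of the largest period $P_{\max}$ to the smallest. Our contributions are the following.

- For the basic TFA equations of Section 3, with line shaping applied only to input lines at least as fast as the service rate, both kinds of curves give convergence on the same networks. The leaky-bucket bound is at most $(h-1)(1+\sqrt\Lambda)$ times the staircase bound, plus $P_{\max}$ (Theorem 1).
- For $h\ge3$ and $\Lambda>1$, we build multicast rings of constant-rate lines that never recover from one pause of one switch. Their real delays exceed the staircase bounds by any factor below $(h-1)(1+\sqrt\Lambda)$ if $\Lambda\le(h-1)^2$, and below $(h-2)(1+\sqrt\Lambda)$ otherwise (Theorem 3). Thus the factor in Theorem 1 is exact in the first range, and the violation can be arbitrarily large with three hops.
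- The sources in these rings are sometimes silent for longer than their period. With strictly periodic sources and one common period, we still obtain any factor below $h-1$ (Theorem 2).

To our knowledge, the gain of staircase curves in TFA has previously been evaluated only numerically; linear approximations of staircases on a single processor are studied in [8]. Our rings do not contradict the fault-free guarantees of [2], [3], [7]. They show that staircase bounds are not self-stabilizing in the sense of Dijkstra [10], and they give a metastable failure [11] that involves no retransmission or control loop. We borrow from Bennett et al. [9] the idea of building a burst by holding a flow at successive nodes. Their networks are trees, which forget a fault. Here the bursts must reproduce themselves around a cycle, and yet be impossible from an empty start.

Section 2 gives the model and Section 3 the two algorithms. We prove the upper bound in Section 4 and build the rings in Section 5. Section 6 contains the inequality on which the upper bound rests. Section 7 gives two small examples, one of them unicast.

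## 2 System Model

### 2.1 Packet-Switched Network

The nodes are the output ports of a finite store-and-forward network, with finite line rates and constant propagation times. Each flow follows a fixed tree of nodes, which is a path if the flow is unicast. A flow may be delivered after any node. Every node is crossed by some flow.

Flow $f$ emits packets of length at most $L_f$, at least $P_f$ time units apart. We call $P_f$ its *period* and $r_f=L_f/P_f$ its rate. The flow is *strictly periodic* if the spacing is always exactly $P_f$.

A packet arrives at its first node when it is emitted, and at a later node when it has been entirely received. Its delay at a node lasts until its last bit is sent. Node $i$ is FIFO and offers a rate-latency service curve with rate $R_i$ and latency $T_i\ge0$. We use only the following standard consequence [12]. If $A_i[s,t]$ is the amount of data that arrives in $[s,t]$, a packet that arrives at time $t$ has delay at most

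$$T_i+\sup_{0\le s\le t}\left\{\frac{A_i[s,t]}{R_i}-(t-s)\right\}.\tag{1}$$

A work-conserving FIFO line of rate 1 satisfies (1) with $R_i=1$ and $T_i=0$. We assume throughout that the utilization of every node $i$, which is the sum of $r_f/R_i$ over its flows, is less than 1.

### 2.2 Transient Faults

A trajectory is *clean* if the network starts empty. In a *perturbed* trajectory, finitely many packets may already be present at time 0, and those in a queue count as arriving there at time 0. All assumptions of Section 2.1 hold from time 0 onwards. This describes a network after a fault has ended.

The *persistent delay* $w_i$ is the supremum, over all perturbed trajectories, of the limit superior of the delays of successive packets at node $i$. The limit superior is taken to be 0 if there are finitely many packets. Any finite number of late packets has no effect on $w_i$.

### 2.3 Notation List

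- $h\ge2$ bounds the number of nodes between a source and any of its destinations, and $g=h-1$.
- $P_{\min}$ and $P_{\max}$ are the extreme periods, and $P_{\max}/P_{\min}$ is the *period ratio*. Also, $L_{\max}=\max_fL_f$.
- $\mathrm{Pred}_f(i)$ is the set of nodes that $f$ crosses on its way to $i$, excluding $i$. It has at most $g$ elements.
- For a vector $d\ge0$ indexed by nodes, $J_{f,i}(d)=\sum_{j\in\mathrm{Pred}_f(i)}d_j$.
- The flows at node $i$ are partitioned into groups $\ell\in\mathrm{In}(i)$. A group that arrives on a line of rate $c_\ell$ may be given the shaping curve $\sigma_\ell(t)=c_\ell t+L_{\max}$. The other groups, which include the flows emitted at $i$, have $\sigma_\ell=+\infty$.
- Vectors are compared coordinatewise, and $\mathbf 1$ is the all-ones vector.

## 3 State-of-the-Art Algorithms: LB-TFA and Stair-TFA

The data emitted by $f$ in a closed interval of length $t$ is bounded by both of

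$$\alpha_f^{\rm lb}(t)=L_f+r_ft,\qquad \alpha_f^{\rm st}(t)=L_f\left(\lfloor t/P_f\rfloor+1\right).$$

For $*\in\{\mathrm{lb},\mathrm{st}\}$, define

$$G_i^*(d)=T_i+\sup_{t\ge0}\left\{\frac1{R_i}\sum_{\ell\in\mathrm{In}(i)}\min\Big(\sigma_\ell(t),\ \sum_{f\in\ell}\alpha_f^*\big(t+J_{f,i}(d)\big)\Big)-t\right\}.\tag{2}$$

*LB-TFA* iterates $d\leftarrow G^{\rm lb}(d)$ from $d=0$. This is the alternating algorithm of [1], without its packet-level corrections (see Remarks 1 and 2). *Stair-TFA* does the same with $G^{\rm st}$. When the iterations converge, we denote their limits by $d^{\rm lb}$ and $d^{\rm st}$.

Both maps are finite and isotonic. They are also continuous: adding $\varepsilon$ to every $J_{f,i}$ increases (2) by at most $\varepsilon$, as is seen by replacing $t$ with $t+\varepsilon$. Call $d\ge0$ a *supersolution* if $G^*(d)\le d$. The iterates increase and stay below every supersolution. Hence they converge if and only if a supersolution exists, and their limit is then the least fixpoint.

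The next proposition collects what the known arguments give. Item 1 is the causality argument of [2], [7]. Item 2 adapts the time-stopping and concavity arguments of [1], [4].

**Proposition 1.**

1. *If Stair-TFA converges, every delay at node $i$ in a clean trajectory is at most $d_i^{\rm st}$.*
2. *If LB-TFA converges, then $w\le d^{\rm lb}$.*

*Proof.* Consider packets of $f$ that are emitted from time 0 onwards, arrive at $i$ in $[s,t]$, and had delay at most $d_j$ at every upstream node $j$. Their emission times lie in a closed interval of length $t-s+J_{f,i}(d)$. Such packets therefore obey the constraints used in (2).

For item 1, take a violation with the earliest arrival time, say at node $i$ and time $t$. All packets that reach $i$ by time $t$ reached their upstream nodes before $t$, so they respected $d^{\rm st}$ there. By (1), the delay in question is at most $G_i^{\rm st}(d^{\rm st})=d_i^{\rm st}$, a contradiction.

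For item 2, write $G=G^{\rm lb}$. We have $G(0)>0$. Also, $G$ is concave, because the expression maximized in (2) is jointly concave in $(t,d)$. Hence $G(\kappa d^{\rm lb})\le\kappa d^{\rm lb}-(\kappa-1)G(0)$ for $\kappa\ge1$. Using this at a node that maximizes $x_i/d_i^{\rm lb}$, we obtain, for $x\ge0$ and $\mu\ge0$,

$$x\le G(x)+\mu\mathbf 1\quad\Longrightarrow\quad x\le\Big(1+\frac{\mu}{\min_iG_i(0)}\Big)d^{\rm lb}.\tag{3}$$

Fix a perturbed trajectory whose initial packets have total length $M$. Let $x_i(\tau)$ be the largest delay among the packets that reach $i$ by time $\tau$. By (1), $x(\tau)$ satisfies the premise of (3) with $\mu=M/\min_iR_i$. All delays are therefore bounded.

Let $x_i$ be their limit superior at $i$, and let $\varepsilon>0$. Only finitely many packets are initial or have delay above $x_j+\varepsilon$ at some node $j$, and they all leave before some time $t_1$. In (1), the terms with $s\ge t_1$ give at most $G_i(x+\varepsilon\mathbf 1)$. The terms with $s<t_1$ give at most $T_i+A_i[0,t]/R_i-t+t_1$, which tends to $-\infty$ because the utilization is below 1. Letting $t\to\infty$ and then $\varepsilon\to0$ gives $x\le G(x)$. We conclude by (3) with $\mu=0$. ∎

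## 4 Upper Bound on the Gain of Stair-TFA

In this section we assume:

**(H)** At every node $i$, every group with a finite shaping curve has $c_\ell\ge R_i$.

This holds if all lines have the same speed, and also if line shaping is not used.

**Theorem 1.** *Assume (H), and let*

$$\Lambda=\frac{P_{\max}}{P_{\min}},\qquad K=(h-1)(1+\sqrt\Lambda),\qquad a=\frac{\sqrt{P_{\min}P_{\max}}}{h-1}.$$

1. *LB-TFA converges if and only if Stair-TFA converges.*
2. *If they converge, then $d^{\rm st}\le d^{\rm lb}\le Kd^{\rm st}+a\mathbf 1$.*

In particular, the gain does not compound with the size of the network, and the factor stays bounded near the limit of convergence.

*Proof.* We show that, for every $d\ge0$,

$$G^{\rm lb}(Kd+a\mathbf 1)\le K\,G^{\rm st}(d)+a\mathbf 1.\tag{4}$$

Fix a node $i$ and choose the unit of data so that $R_i=1$. Write $J_f=J_{f,i}(d)$ and

$$\delta_f=\frac{P_f+ga}{K},\qquad \eta=\frac aK.\tag{5}$$

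Fix $\tau\ge0$ and let

$$m_\ell=\min\Big(\sigma_\ell(\tau),\ \sum_{f\in\ell}r_f(\tau+J_f+\delta_f)\Big).$$

**Part A.** We bound $G_i^{\rm st}(d)$ from below. Let $t_f\in(0,P_f]$ be the distance from $\tau+J_f$ to the next larger multiple of $P_f$. Then $\alpha_f^{\rm st}(\tau+J_f)=r_f(\tau+J_f+t_f)$, and the next step comes $t_f$ later. So, for $x\ge0$,

$$\alpha_f^{\rm st}(\tau+x+J_f)\ge r_f(\tau+J_f+\delta_f)+y_f(x),$$

where

$$y_f(x)=L_f\,1_{\{x\ge t_f\}}-r_f(\delta_f-t_f).\tag{6}$$

By (H), $\sigma_\ell(\tau+x)\ge\sigma_\ell(\tau)+x$. Taking $t=\tau+x$ in (2) gives

$$G_i^{\rm st}(d)-T_i\ge\sum_\ell m_\ell-\tau+\sum_\ell\min\Big(x,\sum_{f\in\ell}y_f(x)\Big)-x.$$

By Lemma 3 in Section 6, some $x\ge0$ makes the last two terms sum to at least $-\eta$. Thus

$$\sum_\ell m_\ell-\tau\le G_i^{\rm st}(d)-T_i+\eta.\tag{7}$$

**Part B.** We bound $G_i^{\rm lb}(Kd+a\mathbf 1)$ from above. We have $J_{f,i}(Kd+a\mathbf 1)\le KJ_f+ga$ and

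$$\alpha_f^{\rm lb}(K\tau+KJ_f+ga)=Kr_f(\tau+J_f+\delta_f).$$

Also $\sigma_\ell(K\tau)\le K\sigma_\ell(\tau)$. At $t=K\tau$, the expression maximized in (2) is therefore at most $K(\sum_\ell m_\ell-\tau)$. By (7), this is at most $K(G_i^{\rm st}(d)-T_i)+a$. Since $\tau$ is arbitrary and $T_i\le KT_i$, (4) follows.

**Part C.** If Stair-TFA converges, (4) shows that $Kd^{\rm st}+a\mathbf 1$ is a supersolution for $G^{\rm lb}$. Conversely, if LB-TFA converges, then $d^{\rm lb}$ is a supersolution for $G^{\rm st}$, because $G^{\rm st}\le G^{\rm lb}$. This gives both items. ∎

**Corollary 1.** *Without line shaping, if the algorithms converge, then $d^{\rm lb}\le h(1+\sqrt\Lambda)\,d^{\rm st}$.*

*Proof.* The supremum in $G_i^{\rm lb}$ is now attained at $t=0$. With $J_f=J_{f,i}(d^{\rm st})$, Theorem 1 and $ga\le\sqrt\Lambda P_f$ give

$$\alpha_f^{\rm lb}\big(J_{f,i}(d^{\rm lb})\big)\le L_f\Big(1+\sqrt\Lambda+K\frac{J_f}{P_f}\Big)\le(1+\sqrt\Lambda+K)\,\alpha_f^{\rm st}(J_f).$$

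Sum over $f$ and compare with the term $t=0$ of $G_i^{\rm st}(d^{\rm st})$. ∎

**Remark 1.** In [1], best-case delays are subtracted when jitter is propagated. If the same amount is subtracted for all flows at node $i$, and this amount is at most $T_i$, then the jitter bounds satisfy (2) with smaller latencies and Theorem 1 still applies. We do not claim Theorem 1 for other refinements, such as line shaping by min-plus convolution.

## 5 Rings That Do Not Recover

### 5.1 Definition of the Rings

A ring is specified by $h\ge3$, a number $\theta>0$, and a list of $m$ pairs $(P_k,N_k)$, with $P_k\ge1$ and $N_k$ a positive integer. Let

$$W=1+\sum_kN_k,\qquad \nu=1+\max_kN_k,\qquad V=W+\theta.$$

There are $h$ switches $S_q$, indexed modulo $h$. Switch $S_q$ has ports $(q,j,k)$ for $0\le j<g$ and $1\le k\le m$. Each port is FIFO and work-conserving, and has its own line of rate 1 to $S_{q+1}$. The propagation time is $\theta$ if $j=g-1$, and $\theta+\nu$ otherwise.

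Flow $f_{q,k}$ has period $P_k$ and packets of length 1. It first follows its *trunk*

$$(q,0,k),\ (q+1,1,k),\ \dots,\ (q+g-1,g-1,k).$$

It is then copied to every port of $S_{q+g}$, which is its last hop. Every port thus carries one flow on its trunk and $m$ flows at their last hop.

For $D>0$, write $n_k(t)=\lfloor(t+gD)/P_k\rfloor+1$. Suppose that

$$\sum_kn_k(t)+\max_kn_k(t)\le t+D\qquad\text{for all }t\ge0.\tag{8}$$

Then $D\mathbf 1$ is a supersolution for $G^{\rm st}$, so $d^{\rm st}\le D\mathbf 1$, with or without line shaping.

### 5.2 Behaviour after a Pause

In the trajectory below, a wave of congestion travels around the ring. A trunk flow meets the wave at $g$ consecutive switches, which packs $N_k$ of its packets together. At their last hop, these bursts create the next step of the wave.

**Lemma 1.** *Assume that, for all $k$,*

$$N_kP_k\le hV,\qquad (N_k-1)P_k\le g(W-1-\nu).\tag{9}$$

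*For every $n\ge0$ with $n\equiv q\pmod h$, let $f_{q,k}$ emit a batch of packets at times $nV+\nu+bP_k$, $0\le b<N_k$. Let the ring start empty, and let $S_{g-1}$ transmit nothing until time $(g-1)V+W$. Then, at every port, infinitely many packets have delay at least $W-\nu+1$.*

The first condition in (9) ensures that the sources respect their periods. Taking the end of the pause as the time origin, we obtain $w_i\ge W-\nu+1$ at every port.

*Proof.* We write down a schedule and check that every port follows the FIFO rule. For packet $b$ of batch $n$ with index $k$, and for $0\le j<g$, let

$$F=nV+\nu+bP_k+j(1+\theta+\nu),\qquad H=(n+j)V+W+b.$$

Here $F$ is the time at which the packet would reach trunk port $j$ if it never waited. We claim that its transmission there starts at $F$ if $n+j<g-1$, and at $\max(F,H)$ otherwise. Both $F$ and $H$ increase with $j$, and both increase by at least 1 when $b$ does.

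**Part A.** For $j=g-1$, (9) gives

$$H-F=g(W-1-\nu)+1+b-bP_k>0.$$

In the claimed schedule, the packet therefore reaches its last hop at time $H+1+\theta=(n+g)V+1+b$. Moreover, all trunk transmissions of batch $n$ end by $(n+g-1)V+W+N_k\le(n+h)V$.

**Part B.** Call *round $n$* the passage through $S_n$ of the batches numbered $n-g$, at their last hop, and of the batches numbered $n-j$, at trunk port $j$. Batches with a negative number are absent. A port sees at most one trunk batch per round. By Part A, the trunk transmissions of round $n$ end by $(n+h)V$.

If $n<g$, there is no last-hop traffic, and a trunk packet arrives at time $F$. For $n<g-1$ it is sent at once. For $n=g-1$, the pause makes it start at $\max(F,H)$.

Now let $n\ge g$, and consider a port $(n,j,k)$. The previous round at this switch, if any, has ended by time $nV$. By Part A, the $W-1$ last-hop packets arrive at times $nV+1,\dots,nV+\nu-1$, with at least one at each of these times. They occupy the port from $nV+1$ to $nV+W$, and the last of them has delay $W-\nu+1$.

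Trunk packet $b$ arrives at time $F\ge nV+\nu$ if $j=0$, and at time $\max(F,\,nV+\nu+1+b)$ if $j\ge1$. It is thus behind all last-hop packets of the round. Since (9) implies $W\ge\nu+1$, induction on $b$ shows that it starts at $\max(F,\,nV+W+b)$. This is the claimed time for batch $n-j$. ∎

**Theorem 2.** *Let $h\ge3$ and $m\ge h(2h-3)$. There is a multicast ring with $h$ hops, one common period and utilization $1/h$, such that at every node*

$$d_i^{\rm st}\le m+1,\qquad w_i\ge(h-1)(m-1)+1.$$

*These persistent delays occur with strictly periodic sources, after one pause of one switch.*

*Proof.* Take $D=m+1$, $P_k=hD$, $N_k=g$ and $\theta=g-1$. Condition (8) reads $D\lfloor(t+gD)/(hD)\rfloor\le t$. The left side is 0 for $t<D$, and is at most $(t+gD)/h\le t$ for $t\ge D$.

We have $W=gm+1$, $\nu=h$ and $V=gD$. Hence $N_kP_k=hV$, so the sources in Lemma 1 are strictly periodic. The second condition in (9) is $(g^2-1)(m+1)\le g(gm-h)$, which is equivalent to $m\ge h(2h-3)$. Lemma 1 concludes. ∎

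### 5.3 Tightness of Theorem 1

To obtain a larger ratio, we tune the periods. At the jitter allowed by Stair-TFA, every staircase will be just before a step. At the much larger jitter of the wave, every staircase will be just after one.

**Theorem 3.** *Let $h\ge3$, $\Lambda>1$ and*

$$K'=\begin{cases}(h-1)(1+\sqrt\Lambda)&\text{if }\Lambda\le(h-1)^2,\\ (h-2)(1+\sqrt\Lambda)&\text{otherwise.}\end{cases}$$

*For all $\kappa<K'$ and $C\ge1$, there are a multicast ring with $h$ hops, period ratio at most $\Lambda$ and utilization below $1/(h-1)$, and a number $D\ge CP_{\max}$, such that at every node*

$$d_i^{\rm st}\le D,\qquad w_i\ge\kappa D.$$

*These persistent delays occur after one pause of one switch.*

*Proof.* By increasing $\kappa$, we may assume that it is irrational and larger than 1. Let $K=g(1+\sqrt\Lambda)$ and $v=K'/K$, so that $v=1$ or $v=1-1/g$.

**Part A: target values.** We use $2n$ types of flows, with target periods $\hat p_k$ and rates $\rho_k$ given by

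$$(\hat p_k,\rho_k)=\Big(1,\frac{\sqrt\Lambda}{nK}\Big)\ \text{ for }k\le n,\qquad(\hat p_k,\rho_k)=\Big(\Lambda,\frac1{nK}\Big)\ \text{ for }k>n.$$

Define

$$\hat\omega_k=\rho_k\hat p_k,\qquad \hat t_k=\frac{\hat\omega_1+\dots+\hat\omega_k}{v},\qquad B=\sum_k\hat\omega_k,\qquad Q=\sum_k\rho_k\hat t_k.$$

Direct summation gives

$$\sum_k\rho_k=\frac1g,\qquad B=\frac{\Lambda+\sqrt\Lambda}{K}=\frac{\sqrt\Lambda}{g},\qquad Q=\frac{(1+1/n)\Lambda+\sqrt\Lambda}{vK^2}.$$

Hence $B/Q\to K'$ as $n\to\infty$. Fix $n$ and $\varepsilon>0$ such that

$$Q+\varepsilon<B/\kappa.\tag{10}$$

Since $vg\ge1$, we have $\hat t_k<1$ for $k\le n$ and $\hat t_k\le\sqrt\Lambda$ for $k>n$. So $0<\hat t_k<\hat p_k$ for all $k$.

**Part B: periods.** Let $Y$ be large and $X=Y/\kappa$. We take $p_k=Y/M_k$ for integers $M_k$. The distance from $X$ to the next larger multiple of $p_k$ is

$$t_k=p_k\big(1-\{M_k/\kappa\}\big),$$

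where braces denote the fractional part.

Choose a closed interval $U_k\subset(0,1)$ of positive length such that $\hat p_k(1-u)\in(\hat t_k,\hat t_k+\varepsilon)$ for all $u\in U_k$. As $\kappa$ is irrational, finitely many translates of $U_k$ by multiples of $1/\kappa$ cover $\mathbb R/\mathbb Z$. The integers $M$ with $\{M/\kappa\}\in U_k$ therefore have bounded gaps.

Pick such an integer $M_k$ in $[Y/\Lambda,Y]$, at bounded distance from $Y/\hat p_k$. Then $p_k\in[1,\Lambda]$ and $p_k\to\hat p_k$ as $Y\to\infty$. For large $Y$,

$$\hat t_k<t_k<\hat t_k+\varepsilon.\tag{11}$$

**Part C: weights.** Let

$$B_Y=\sum_k\rho_kp_k,\qquad \lambda=\frac{Y}{Y+gB_Y},\qquad \omega_k=\lambda\rho_kp_k,\qquad N_k=M_k+1.$$

As $Y\to\infty$, we have $B_Y\to B$ and $\omega_k\to\hat\omega_k$. Moreover,

$$\sum_k\frac{\omega_k}{p_k}=\frac\lambda g<\frac1g,\qquad\sum_k\omega_kN_k=\lambda\Big(\frac Yg+B_Y\Big)=\frac Yg.\tag{12}$$

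We claim that, for large $Y$,

$$\Phi(\omega):=\sup_{t\ge0}\Big\{\sum_k\omega_k\Big(\Big\lfloor\frac{t+X}{p_k}\Big\rfloor+1\Big)-t\Big\}<\frac Xg.\tag{13}$$

At $t=0$, the sum equals $\lambda\sum_k\rho_k(X+t_k)$. Since $(1-\lambda)X/g\to B/\kappa$, (11) bounds it by $X/g-B/\kappa+Q+\varepsilon+o(1)$. Between 0 and $t$, the sum increases by

$$E(t)=\sum_k\omega_k\,\#\{j\ge0:\ t_k+jp_k\le t\}.$$

By (10), it suffices to show that $E(t)\le t+o(1)$, uniformly in $t$. By (11) and the definition of $\hat t_k$, for $t\ge0$,

$$\sum_{k:\,t_k\le t}\hat\omega_k\le\min(vt,B).\tag{14}$$

- If $v=1-1/g$, the steps with $j=0$ contribute at most $vt+o(1)$, by (14). The others contribute at most $t\sum_k\omega_k/p_k\le t/g$.
- If $v=1$, then $B\le1$. As $p_k\ge1$, (14) gives $E(t)\le(1+o(1))\sum_{j\ge0}\min((t-j)^+,1)=(1+o(1))t$. This suffices for $t\le4$. For $t\ge4$ and large $Y$, we have $E(t)\le\sum_k\omega_k+t/g\le2+t/2\le t$.

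This proves (13). Fix such a $Y$, large enough that also $X/g\ge C\Lambda$.

**Part D: the ring.** Near $\omega$, the supremum in (13) can be restricted to a bounded range of $t$, by (12). So $\Phi$ is continuous there. Choose rationals $\omega_k'>\omega_k$ so close to $\omega_k$ that $\Phi(\omega')<X/g$ and $\sum_k\omega_k'/p_k<1/g$. By (12), $W':=\sum_k\omega_k'N_k>Y/g$.

Let $Z$ be a large common multiple of the denominators. Take the ring with $\theta=1$ whose list contains $Z\omega_k'$ copies of $(Zp_k,N_k)$, and let $D=ZX/g\ge CP_{\max}$. Then $W=ZW'+1$, and $\nu$ does not depend on $Z$. For large $Z$:

- The utilization is at most $\sum_k\omega_k'/p_k+1/Z<1/g$.
- The left side of (8), minus $t$, is at most $Z\,\Phi(\omega'+\mathbf 1/Z)<D$. Hence $d^{\rm st}\le D\mathbf 1$.
- We have $(N_k-1)Zp_k=ZY\le g(ZW'-\nu)$. Since $p_k\le\Lambda\le Y/g$, we also have $N_kZp_k\le hZY/g\le hV$. Hence (9) holds.

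Lemma 1 now gives $w_i\ge ZW'+2-\nu\ge ZY/g=\kappa D$. ∎

**Corollary 2.** *Let $h\ge3$ and $\Lambda>1$. Consider all networks, multicast included, that have at most $h$ hops and period ratio at most $\Lambda$, that satisfy (H), and on which Stair-TFA converges. Let $K^*$ be the infimum of the $\kappa$ such that, for some constant $C$, all of them satisfy $w\le\kappa d^{\rm st}+CP_{\max}\mathbf 1$. Then*

$$(h-2)(1+\sqrt\Lambda)\le K^*\le(h-1)(1+\sqrt\Lambda),$$

*with equality on the right if $\Lambda\le(h-1)^2$. The same holds with $d^{\rm lb}$ in place of $w$.*

*Proof.* By Proposition 1, $w\le d^{\rm lb}$. The upper bound is then Theorem 1. The lower bound is Theorem 3, in which $D/P_{\max}$ can be made arbitrarily large. ∎

For $\Lambda\le(h-1)^2$, the rings of Theorem 3 satisfy $\kappa D\le w_i\le d_i^{\rm lb}\le(K'+1/C)D$. Their real delays after the fault thus come within any prescribed relative error of the leaky-bucket bound.

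**Remark 2.** The persistent delay is a property of the network, so an analysis more accurate than Stair-TFA is violated at least as much. Moreover, in Theorem 3, (8) holds with a margin proportional to $Z$. The result therefore survives if the analysis adds a fixed number of packet transmission times to every latency and jitter.

**Remark 3.** For $d^{\rm lb}$, the lower bound of Corollary 2 also holds on unicast feed-forward networks. Ignore line shaping, and start from one copy, of depth 0, of a port of the ring. To *expand* a copy $i'$ of port $i$, take every flow $f$ at $i$ that has no copy through $i'$ yet. Create new copies of the ports in $\mathrm{Pred}_f(i)$, one level deeper, and a unicast copy of $f$ that crosses them and ends at $i'$. Expanding all copies of depth less than $e$ gives a tree on which $D\mathbf 1$ is still a staircase supersolution. By induction on $n$, the $n$-th iterates of LB-TFA on the tree and on the ring agree at all depths up to $e-n$. The bound at the root is thus at least the $e$-th iterate on the ring, which tends to $d_i^{\rm lb}$.

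## 6 Background: An Inequality for Staircases

This section proves the lemma used in Theorem 1. It expresses the following trade-off. A staircase is far below its leaky bucket only just before a step. But if many flows are just before a step, their steps come close together and build a queue.

We keep the notation of Theorem 1 and of (5) and (6). All flows cross one node with $R_i=1$, so $\sum_fr_f\le1$. Since $ga=\sqrt\Lambda P_{\min}$ and $K\ge1+\sqrt\Lambda$, we have $\delta_f\le P_f$.

**Lemma 2.** *For every set $S$ of flows,*

$$\sum_{f\in S}r_f\delta_f\le\eta+\frac12\sum_{f,f'\in S}r_fr_{f'}\min(P_f,P_{f'}).$$

*Proof.* For $x\in[0,P_{\max}]$, let $\psi(x)=\sum_{f\in S:\,P_f\ge x}r_f$. Let $\varphi(x)=(1+\sqrt\Lambda)/K$ for $x\le P_{\min}$, and $\varphi(x)=1/K$ otherwise. Then $\delta_f=\int_0^{P_f}\varphi$, so the left side equals

$$\int\varphi\psi\le\frac12\int\varphi^2+\frac12\int\psi^2.$$

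The integral of $\psi^2$ is the double sum in the statement. Finally,

$$\frac12\int\varphi^2=\frac{P_{\min}\big((1+\sqrt\Lambda)^2+\Lambda-1\big)}{2K^2}=\frac{ga(1+\sqrt\Lambda)}{K^2}=\eta.\qquad∎$$

**Lemma 3.** *For any numbers $t_f\ge0$ and any partition of the flows into groups $\ell$, there is an $x\ge0$ such that*

$$\sum_\ell\min\Big(x,\sum_{f\in\ell}y_f(x)\Big)\ge x-\eta.$$

The count over pairs in the proof is the classical one for weighted completion times [13].

*Proof.* We have $y_f(x)\ge0$ if $t_f\ge\delta_f$. The same holds if $x\ge t_f$, because $r_f\delta_f\le L_f$. The sum of the negative parts of the $y_f(x)$ is therefore

$$\Delta(x)=\sum_{f:\ x<t_f<\delta_f}r_f(\delta_f-t_f).$$

This is a non-increasing, right-continuous step function that vanishes for large $x$. Let $x_0$ be the least $x\ge0$ with $\Delta(x)\le\eta$.

**Part A.** We show that some $x\ge x_0$ satisfies

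$$\sum_fy_f(x)\ge x-\eta.\tag{15}$$

If $x_0=0$, take $x=0$. Otherwise, let

$$S=\{f:\ x_0\le t_f<\delta_f\},\qquad\Delta_S=\sum_{f\in S}r_f(\delta_f-t_f).$$

Then $\Delta_S$ is the value of $\Delta$ just before $x_0$, so $\Delta_S>\eta$ and $S$ is not empty. For $x\ge x_0$, the flows outside $S$ have $y_f(x)\ge0$. Suppose that (15) fails at $x=t_f$ for every $f\in S$. Then

$$\sum_{f'\in S:\ t_{f'}\le t_f}r_{f'}P_{f'}<t_f+\Delta_S-\eta\qquad\text{for all }f\in S.$$

Multiply by $r_f$ and sum over $f\in S$. On the left, every unordered pair of flows, and every flow paired with itself, appears at least once. On the right, use $\sum_fr_f\le1$ and $\Delta_S>\eta$. We obtain

$$\frac12\sum_{f,f'\in S}r_fr_{f'}\min(P_f,P_{f'})<\sum_{f\in S}r_ft_f+\Delta_S-\eta=\sum_{f\in S}r_f\delta_f-\eta,$$

which contradicts Lemma 2.

**Part B.** Take the $x$ of Part A. If every group has $\sum_{f\in\ell}y_f(x)\le x$, the conclusion is (15). Otherwise, one of the minima equals $x$, and the others sum to at least $-\Delta(x)\ge-\eta$. ∎

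## 7 Numerical Illustration

**A multicast ring.** Take $h=3$ and $m=9$ in Theorem 2. There are three switches and 27 strictly periodic flows of period 30, and the utilization is $1/3$. Stair-TFA gives the bound 10 at every port. LB-TFA without line shaping gives about 25.6 for $j=0$ and 26.5 for $j=1$.

Suppose that $S_1$ starts transmitting only at time 39. Then, for every $n\ge2$, each port of $S_n$ receives nine packets at time $20n+1$ and nine more at time $20n+2$. The last of them has delay 17.

**A unicast ring.** A smaller effect occurs without multicast when best-case delays are subtracted from the jitter, as in [1]. All packets have length 1, and all lines have rate 1 and propagation time 3. For $q$ modulo 3, there are two ports $O_q$ and $A_q$, and the following strictly periodic flows:

- $f_q$ crosses $O_q$ then $O_{q+1}$, and emits at times $4,8,12,\dots$;
- $x_q$ crosses $A_q$ then $O_q$, and emits at times $0,4,8,\dots$;
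- three flows cross only $A_q$, and emit at times $0,8,16,\dots$.

Among simultaneous arrivals, $x_q$ is served last at $A_q$, and $f_q$ is served last at $O_q$. The example depends on this rule.

Consider the delay bounds 4 at $A_q$ and 3 at $O_q$, which give jitters 3 and 2. They form a staircase supersolution, since

$$\lfloor t/4\rfloor+3\lfloor t/8\rfloor\le t,\qquad\lfloor t/4\rfloor+\lfloor(t+2)/4\rfloor+\lfloor(t+3)/4\rfloor\le t.$$

For $n\ge1$, port $O_q$ receives packets of $x_q$ at times $8n-1$ and $8n$. At time $8n$ it also receives one packet of $f_{q-1}$ and one of $f_q$. The previous packet of $f_{q-1}$, if any, arrives at time $8n-5+\delta$, where $\delta$ was its delay at $O_{q-1}$.

If $\delta=3$, or if there is no previous packet, the packet of $f_q$ has delay 3. If $\delta=4$, one packet is left over at time $8n$, and the packet of $f_q$ has delay 4. In both cases, the next packet of $f_q$ does not wait.

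Without a fault, the delay is thus always at most 3. But if one packet of $f_q$ emitted at a time $8n$ is held at $O_q$ for one extra time unit, a delay of 4 travels around the ring forever.

## 8 Conclusion

For the TFA equations (2) under (H), staircase curves do not enlarge the convergence region. They improve the leaky-bucket bounds by a factor of at most $(h-1)(1+\sqrt\Lambda)$, up to one period. This factor is exact for $h\ge3$ and $1<\Lambda\le(h-1)^2$.

In that range, a multicast ring can lose essentially the whole gain after one transient fault. The uniqueness of the fixpoint in [1] therefore matters in operation: leaky-bucket bounds are recovered after a fault, whereas staircase bounds in a cyclic network need a separate argument for recovery.

We have not determined the exact factor for $\Lambda=1$ or for $\Lambda>(h-1)^2$, nor how large the permanent violation can be with unicast flows only.
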